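# A Sharp Theory of Transfer-Based Black-Box Attacks: Critical Curvature and Exact Transfer

Claude

*Autonomous unpublished manuscript*

**Abstract.** The manifold attack model of Chen and Liu attributes adversarial transferability to perturbations that leave the data manifold. Their theory guarantees such perturbations when the curvature is at most of order $1/\delta$, where $\delta$ is the perturbation radius. For ReLU networks it gives transfer only up to an additive error. This paper determines the true threshold. For a $k$-dimensional manifold in $\mathbb R^d$ with $k=o(d)$, we compute how far from the manifold an attacker can always get, given bounds on the sectional curvature and on geodesic distances. The answer solves a scalar differential equation and is asymptotically exact. The critical curvature is of order $d/(k\delta)$. Below it, all but an exponentially small fraction of the adversarial examples of a source network transfer exactly. Above it, there are smooth manifolds on which the target has no adversarial example. We also find the order of the critical extrinsic curvature in arbitrary norms.

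## 1 Introduction

In a transfer-based attack (TBA), adversarial examples are computed on a source model and submitted to an unseen target model. These attacks can succeed with an inaccurate source [2]. Chen and Liu [1] explain this by writing a classifier as a semantic classifier times a multiplier that changes sign at distance $r$ from the data manifold $\mathcal M$. Their explanation has two parts.

- **Existence** [1, Proposition 4.12]. For $r<\delta$, off-manifold adversarial examples exist if $\mathcal M$ has a tubular neighborhood of radius greater than $r$. This forces the curvature to be below $1/r$. The result is for the $\ell_2$ norm.
- **Transfer** [1, Proposition 4.7 and Theorem 5.7]. If the source and target have the same multiplier, these examples transfer. For ReLU networks that approximate the two models within $\epsilon$, the conclusion weakens to $\tilde f_t(x)\tilde f_t(x_a)\le 2\epsilon(1+\epsilon)^2+2\epsilon^2$. This bound is positive, so the target need not be fooled.

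Chen and Liu identify high curvature as a reason why TBAs fail. Their condition is only sufficient, which leaves a question open:

*How curved must the data manifold be before transferable adversarial examples can disappear?*

We answer it for all $2\le k=o(d)$. Suppose that the sectional curvature is at least $-\kappa^2$ and that the relevant part of $\mathcal M$ lies within geodesic distance $D$ of the data point $x$. Our contributions are as follows.

- **An exact threshold (Theorem 4.2).** Put $a=(k-1)\kappa/d$. The distance from $\mathcal M$ that an attacker can always attain is $\sqrt{E(D)}+o(\delta)$, where
$$E'(t)=-2\sqrt{E(t)-\delta^2e^{-2at}},\qquad E(0)=\delta^2 .$$
For fixed $r/\delta$ and $D/\delta$, the admissible curvature exceeds that of [1] by a factor of order $d/k$, and the leading constant is optimal.
- **Exact transfer between networks (Theorem 5.1).** The prediction of the target network changes on all but an $e^{-\Omega(d)}$ fraction of the source's adversarial examples. The two networks may have different multipliers.
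- **Other norms and extrinsic curvature (Theorem 5.3).** The critical size of the second fundamental form is of order $d/(kD)$. This includes $\ell_\infty$ attacks.

Appendix A discusses the scope of these results, Appendix B contains the proofs, and Appendix C treats multi-class tasks.

## 2 Related Works

### 2.1 Theory of transfer-based attacks

Transferability has been related to shared adversarial subspaces [3], gradient alignment [4] and flatness [5]. Off-manifold vulnerability of trained networks has been proved for data in a linear subspace [6, 7], where curvature plays no role. Salvatore et al. [8] relate fragility to the distance between a random point and an ellipsoid. The closest work to ours is [1]. We know of no later result that weakens its tubular neighborhood condition.

### 2.2 Geometry of data manifolds

Khoury and Hadfield-Menell [9] stress that high codimension favors the attacker. Covering numbers of submanifolds are commonly bounded through volume and reach [10, 11]. Our Lemma B.2 and Theorem 5.3(1) are standard covering arguments in this spirit. Applied at a single scale, they do not give the sharp threshold (Remark 4.4).

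The sharp result borrows three further ideas. The nested nets come from chaining. The trees in our extremal examples are successive refinement codes in the sense of Equitz and Cover [12], here with a speed limit on the reconstruction. To place these examples in $\mathbb R^d$ we use Nash's spirals [13].

## 3 Problem Setup

### 3.1 Notations and the data manifold

We write $|\cdot|$ for the Euclidean norm, $\operatorname{dist}$ for Euclidean distance, and $B(x,\delta)$ for the closed ball. Throughout, $\mathcal M\subset\mathbb R^d$ is a compact, smooth, embedded submanifold without boundary, of dimension $k\ge2$. Its geodesic distance is $d_{\mathcal M}$. Its *extrinsic curvature* $K$ is the maximum of $|\mathrm{II}(u,u)|$ over unit tangent vectors $u$, where $\mathrm{II}$ is the second fundamental form.

**Definition 3.1 (regular point).** Fix $\delta>0$. A point $x\in\mathcal M$ is *$(\kappa,D)$-regular* if all sectional curvatures of $\mathcal M$ are at least $-\kappa^2$, and $d_{\mathcal M}(x,y)\le D$ for every $y\in\mathcal M$ with $|y-x|<2\delta$.

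The second condition holds, for instance, when $D$ is the geodesic diameter. No bound on the reach or the volume is imposed.

*Remark 3.2 (tubular neighborhoods).* For orthonormal $u,v$, polarization gives $|\mathrm{II}(u,v)|\le K$. By the Gauss equation one can therefore take $\kappa=\sqrt2K$. If $\mathcal M$ has a tubular neighborhood of radius $\tau$, then $K\le1/\tau$ [10], and $d_{\mathcal M}(x,y)\le2\tau\arcsin(|x-y|/2\tau)$ whenever $|x-y|<2\tau$ [14]. So if $\tau\ge\delta$, every point is $(\sqrt2/\delta,\pi\delta)$-regular. ▲

### 3.2 The manifold attack model

Fix $\lambda>\delta$ and put $\gamma=1-\delta/\lambda$. Let $A_f,B_f\subset\mathcal M$ be nonempty and $2\lambda$-separated, meaning at distance at least $2\lambda$. The semantic classifier and the concentration multiplier of [1] are
$$f_b(z)=\frac{\operatorname{dist}(z,B_f)-\operatorname{dist}(z,A_f)}{\operatorname{dist}(z,B_f)+\operatorname{dist}(z,A_f)},\qquad \phi(z;r,G)=\frac{r-\operatorname{dist}(z,G)}{r+\operatorname{dist}(z,G)} .$$
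We write $f_b^*$ when $A_f,B_f$ are the true classes $A,B$.

**Definition 3.3 (models).** For $x\in\mathcal M$, $r>0$ and $0\le\epsilon<\gamma$, let $\mathcal F_x(r,\epsilon)$ consist of the measurable functions $\tilde f$ such that
$$|\tilde f-f_b\cdot\phi(\cdot;r',G)|\le\epsilon\quad\text{on }B(x,\delta)$$
for some $f_b$ with $x\in A_f\cup B_f$, some $r'\in(0,r]$, and some $G\subset\mathcal M$ containing $x$. The set of adversarial examples of $\tilde f$ at $x$ is
$$\operatorname{Adv}(\tilde f)=\{z\in B(x,\delta):\tilde f(x)\tilde f(z)<0\}.$$

The sets $A_f,B_f$ need not resemble $A,B$, so a model may be arbitrarily inaccurate. The ReLU networks of [1, Theorem 5.7] correspond to $G=\mathcal M$, $r'=r$, $\gamma\ge1/2$ and $\epsilon\le0.1$.

## 4 The Critical Curvature

**Definition 4.1 (escape radius).** For $a\ge0$, let $E_a$ solve
$$E_a'(t)=-2\sqrt{\big(E_a(t)-\delta^2e^{-2at}\big)_+},\qquad E_a(0)=\delta^2. \tag{1}$$
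The *escape radius* is $R_a(t)=\sqrt{E_a(t)}$.

Lemma B.1 shows that the solution is unique and that
$$\delta^2e^{-2at}\le R_a(t)^2\le\delta^2e^{-2at}+a^2\delta^4. \tag{2}$$

Equation (1) has a simple interpretation. A path in $\mathcal M$ starts at $x$ and tries to approach a random point of $B(x,\delta)$. By time $t$ the curvature bound allows about $e^{adt}$ essentially different paths. These can locate the point only up to an error $\delta e^{-at}$. The rest of the displacement is orthogonal to this error and must be travelled at unit speed.

**Theorem 4.2 (main theorem).** *Let $\delta,D>0$ and $\eta\in(0,1)$. There is $c=c(D/\delta,\eta)>0$ such that the following holds for all $2\le k\le cd$ and all $\kappa\ge0$. Put $a=(k-1)\kappa/d$ and $R=R_a(D)$.*

1. *For every $\mathcal M$ and every $(\kappa,D)$-regular $x\in\mathcal M$, the set*
$$\Omega_x=\{z\in B(x,\delta):\operatorname{dist}(z,\mathcal M)\ge R-\eta\delta\}$$
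*contains all but a fraction $e^{-\eta^2d/40}$ of the volume of $B(x,\delta)$.*
2. *There are a connected $\mathcal M$ and $x\in\mathcal M$ such that all points of $\mathcal M$ near $x$ are $(\kappa,D)$-regular, and*
$$\operatorname{dist}(z,\mathcal M)<R+\eta\delta\quad\text{for every }z\in B(x,\delta).$$

Part 1 concerns typical perturbations and part 2 concerns all of them. The worst-case behavior therefore changes abruptly.

**Corollary 4.3 (critical curvature).** *Let $0<r<\delta\le D$. There is a unique $a_*>0$ with $R_{a_*}(D)=r$. It satisfies $a_*D\ge\log(\delta/r)$, and $a_*D\to\log(\delta/r)$ as $D/\delta\to\infty$ with $r/\delta$ fixed. Fix $a\ne a_*$, let $k/d$ be sufficiently small, and put $\kappa=ad/(k-1)$.*

1. *If $a<a_*$, then at every $(\kappa,D)$-regular $x$, all but an $e^{-\Omega(d)}$ fraction of $B(x,\delta)$ is adversarial for all models in $\mathcal F_x(r,0)$ simultaneously.*
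2. *If $a>a_*$, there are $\mathcal M$ and nonempty, relatively open, $2\lambda$-separated sets $A,B\subset\mathcal M$ of $(\kappa,D)$-regular points such that $f_b^*\cdot\phi(\cdot;r,\mathcal M)$ has no adversarial example at any point of $A\cup B$.*

Thus the critical curvature is $\kappa_*=a_*d/(k-1)$.

*Remark 4.4 (comparison).* If $\mathcal M$ has a tubular neighborhood of radius $\tau\ge\delta$, Remark 3.2 gives $aD\le\sqrt2\pi k/d$, so $R=(1-o(1))\delta$. If $\tau<\delta$, the same holds with perturbation radius $\tau$. Hence, for $k=o(d)$, the condition $r<\min(\delta,\tau)$ of [1] is the endpoint $a\to0$ of Theorem 4.2. For $a>0$, a single covering argument gives the radius $\delta e^{-aD}$. By Lemma B.1 this is strictly smaller than $R$. ▲

## 5 Extensions to Networks and General Norms

### 5.1 Exact transfer between ReLU networks

The *margin* of $\tilde f$ at $z$ is $\operatorname{sign}(\tilde f(x))\,\tilde f(z)$.

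**Theorem 5.1.** *In the setting of Theorem 4.2(1), let $0<r<R-\eta\delta$ and*
$$\Gamma=\frac{R-\eta\delta-r}{R-\eta\delta+r}.$$
*Let $\tilde f_s,\tilde f_t\in\mathcal F_x(r,\epsilon)$.*

1. *If $\epsilon<\gamma\Gamma$, then $\Omega_x\subset\operatorname{Adv}(\tilde f)$ for every $\tilde f\in\mathcal F_x(r,\epsilon)$. In particular,*
$$\frac{\operatorname{vol}\big(\operatorname{Adv}(\tilde f_s)\cap\operatorname{Adv}(\tilde f_t)\big)}{\operatorname{vol}\operatorname{Adv}(\tilde f_s)}\ge1-e^{-\eta^2d/40}.$$
2. *Suppose that both models have the multiplier $\phi(\cdot;r,\mathcal M)$ and that $\epsilon(2+1/\gamma)<\gamma\Gamma$. If the source margin at $z\in B(x,\delta)$ is at most its value at some point of $\Omega_x$, then $z$ is adversarial for both models.*

For the parameters of [1, Theorem 5.7], part 1 applies whenever $r<\frac23(R-\eta\delta)$. Under the hypotheses of part 2, every minimizer of the source margin transfers. So does, with probability at least $1-e^{-\eta^2d/40}$, the output of any attack that starts uniformly in the ball and returns its best iterate.

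*Remark 5.2 (the exceptional set).* For $\epsilon>0$ one cannot ask that every adversarial example transfer. Take $f=f_b\cdot\phi$ with $f(x)=1$, and networks within $\epsilon/4$ of $f-\epsilon/2$ and $f+\epsilon/2$. Any zero of $\phi$ in the ball fools the first network and not the second. ▲

### 5.2 General norms and extrinsic curvature

The examples in Theorem 4.2(2) have large second fundamental form. The next result shows that bounding $K$ does not change the order of the threshold. Let $\|\cdot\|$ be a norm with unit ball $\mathcal B$, and suppose $\|v\|\le b_1|v|$ and $|v|\le b_2\|v\|$ for all $v$. Curvature and geodesic distance remain Euclidean.

**Theorem 5.3.**

1. *Suppose that the sectional curvatures of $\mathcal M$ are at least $-\kappa^2$, and that $d_{\mathcal M}(x,y)\le D$ for all $y\in\mathcal M$ with $\|y-x\|<2\delta$. Put $a=(k-1)\kappa/d$. For $\eta\in(0,1)$, the fraction of $x+\delta\mathcal B$ at $\|\cdot\|$-distance less than $(e^{-aD}-\eta)\delta$ from $\mathcal M$ is at most*
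$$\Big(1+\frac{4b_1D}{\eta\delta}\Big)^ke^{-\eta d/2}.$$
2. *There is an absolute constant $C$ with the following property. If $2\le k<d/2$, $0<r<\delta$ and $D\ge Cb_2\delta$, there is a connected $\mathcal M\ni0$ of geodesic diameter at most $D$, with*
$$K\le\frac{Cd}{kD}\log\Big(1+\frac{4\delta}{r}\Big),$$
*such that every point of $\delta\mathcal B$ is at $\|\cdot\|$-distance less than $r$ from $\mathcal M$.*

Take $\kappa=\sqrt2K$ in part 1 and fix $r/\delta$. The critical extrinsic curvature is then $\Theta(d/(kD))$, provided $D\ge Cb_2\delta$ and $k\log(2+b_1D/\delta)=o(d)$. For the $\ell_p$ norms with $D/\delta$ polynomial in $d$, the last condition holds when $k=o(d/\log d)$. The proof of Theorem 5.1 uses only the triangle inequality, so its transfer conclusions carry over to models defined with $\|\cdot\|$, with the radius and exceptional fraction of part 1.

## 6 Conclusion

Curvature does limit transfer-based attacks in the manifold attack model, but only at a scale $d/k$ times the one previously known. Equation (1) locates the transition. The leading constant for extrinsic curvature and the regime where $k$ is proportional to $d$ remain open.

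## A Further Discussions

### A.1 Why is a bound on geodesic distance needed?

A disjoint union of tiny round spheres, placed along a fine net of $B(x,\delta)$, has positive curvature and passes close to every perturbation. A lower curvature bound alone therefore guarantees nothing.

### A.2 What do the results say about the model?

Our statements concern the model of [1] and networks that approximate it. We do not claim that training produces such networks, and we have not optimized the constant $c$.

The results also expose a limitation of the model. Below the critical curvature, uniform noise already fools its classifiers, whereas trained classifiers usually tolerate much more random noise than adversarial noise [15].

## B Complete Proofs

### B.1 Two preliminary lemmas

**Lemma B.1.** *Let $S$ be continuous and put $H(t,u)=-2\sqrt{(u-S(t))_+}$. If $u,v$ are Lipschitz, $u'\ge H(t,u)$ and $v'\le H(t,v)$ almost everywhere, and $u\ge v$ initially, then $u\ge v$ at all later times.*

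*Moreover, (1) has a unique solution, it satisfies (2), and:*

1. *$R_a(t)$ is nonincreasing and 1-Lipschitz in $t$, and $R_0\equiv\delta$;*
2. *for $t>0$, $R_a(t)$ is continuous and strictly decreasing in $a$, and $R_a(t)>\delta e^{-at}$ if $a>0$;*
3. *for $t\ge\delta$, $R_a(t)\to0$ as $a\to\infty$.*

*Proof of Lemma B.1.* Since $H$ is nonincreasing in its second argument, $(v-u)'\le0$ almost everywhere on $\{v>u\}$. This proves the comparison statement. We call $u$ a supersolution and $v$ a subsolution.

Now let $S=S_a=\delta^2e^{-2at}$. Peano's theorem gives a local solution, and comparison gives uniqueness. The function $S_a$ is a subsolution. The function $S_a+a^2\delta^4$ is a supersolution, because $-2aS_a\ge-2a\delta^2$. This gives global existence and (2). Item 1 follows from $R_a'=-\sqrt{1-S_a/E_a}$.

Let $a<a'$. On $[0,t_0]$ we have $0\le S_a-S_{a'}\le\zeta:=2\delta^2t_0(a'-a)$. So $E_{a'}$ is a subsolution and $E_{a'}+\zeta$ a supersolution of the equation for $E_a$. Hence $E_{a'}\le E_a\le E_{a'}+\zeta$ on $[0,t_0]$. If $E_a(t)=E_{a'}(t)$ for some $t>0$, the two ordered graphs are tangent there. Then (1) gives $S_a(t)=S_{a'}(t)$, which is false. Likewise, $E_a(t)=S_a(t)$ with $a,t>0$ would give $0=E_a'(t)=S_a'(t)<0$. This proves item 2.

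Finally, let $0<t_1<\delta$. For $t\ge t_1$, the function $S_a(t_1)+(\delta+t_1-t)_+^2$ is a supersolution, and it is at least $\delta^2$ at $t_1$. Hence $E_a(\delta)\le\delta^2e^{-2at_1}+t_1^2$. Let $a\to\infty$ and then $t_1\to0$. □

**Lemma B.2.** *If the sectional curvatures are at least $-\kappa^2$, then for $t\ge 0$ and $s>0$ the geodesic ball $B_{\mathcal M}(x,t)$ contains an $s$-net for $d_{\mathcal M}$ with at most $(1+2t/s)^ke^{(k-1)\kappa t}$ points.*

*Proof of Lemma B.2.* Take a maximal subset of the ball with mutual distances greater than $s$. Join each of its points to $x$ by a minimizing geodesic. Send it to the point with the same polar coordinates in the simply connected $k$-dimensional space of curvature $-\kappa^2$. By Toponogov's hinge theorem [16, Chapter 2], this map does not decrease distances.

The number of points is therefore at most $v(t+s/2)/v(s/2)$, where $v$ is the volume of a ball in that space. For $\kappa=0$ this is the claim. For $\kappa>0$, $v(t)$ is proportional to $\int_0^t\sinh^{k-1}(\kappa u)\,\mathrm du$. Put $\mu=1+2t/s$. The inequality $1-e^{-2\mu u}\le\mu(1-e^{-2u})$ gives $\sinh(\mu u)\le\mu e^{(\mu-1)u}\sinh u$. A change of variables then yields $v(\mu s/2)\le\mu^ke^{(k-1)\kappa t}v(s/2)$. □

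### B.2 Escaping from every regular point

*Proof of Theorem 4.2(1).* Rescale and translate so that $\delta=1$ and $x=0$. Put
$$n=\lceil3D/\eta\rceil,\qquad\Delta=D/n,\qquad t_j=j\Delta,\qquad s=\frac{\eta}{3(n+1)},\qquad\xi=\frac{\eta^2}{36}.$$

**Step 1: a tree of nets.** For $0\le j\le n$, let $P_j$ be the $s$-net of $B_{\mathcal M}(0,t_j)$ from Lemma B.2. Then $P_0=\{0\}$ and $|P_j|\le(1+2D/s)^ke^{adt_j}$.

Let $j\ge1$ and $y\in P_j$. Moving back along a minimizing geodesic shows that $y$ is within $\Delta$ of $B_{\mathcal M}(0,t_{j-1})$. Choose a parent of $y$ in $P_{j-1}$ at distance at most $\Delta+s$. Let $V_j(y)$ be the linear span of $y$ and its ancestors, and let $V_0(0)=\{0\}$. These spaces have dimension at most $n$.

**Step 2: a random point avoids these subspaces.** Let $X$ be uniform in $B(0,1)$. Consider the event
$$\operatorname{dist}(X,V_j(y))\ge e^{-at_j}-2\xi\quad\text{for all }0\le j\le n\text{ and }y\in P_j. \tag{B.1}$$
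The projection of $X$ onto $V_j(y)$ lies in the unit ball of that space, which has a $\xi$-net of size at most $(3/\xi)^n$. Comparing volumes, one inequality in (B.1) fails with probability at most
$$(3/\xi)^n(e^{-at_j}-\xi)_+^d\le(3/\xi)^ne^{-adt_j}e^{-\xi d}.$$
Thus (B.1) fails with probability at most
$$(n+1)(1+2D/s)^k(3/\xi)^ne^{-\eta^2d/36}.$$
This is at most $e^{-\eta^2d/40}$ when $2\le k\le c(D,\eta)d$. It remains to show that (B.1) implies $X\in\Omega_0$.

**Step 3: a differential inequality along each branch.** Assume (B.1) and let $y\in\mathcal M$. If $|y|\ge2$, then $|X-y|\ge1\ge R$. Otherwise $d_{\mathcal M}(0,y)\le D$. Choose $y_n\in P_n$ within $s$ of $y$, with ancestors $y_{n-1},\dots,y_0=0$.

Let $z:[0,D]\to\mathbb R^d$ be the piecewise linear path with $z(t_j)=\frac{\Delta}{\Delta+s}y_j$. It is 1-Lipschitz. Since $|y_n|\le n(\Delta+s)$, we have $|y-z(D)|\le(n+1)s$.

On $(t_{j-1},t_j)$, both $z$ and $z'$ lie in $V_j(y_j)$. Let $X_j$ be the projection of $X$ onto this space, and put $\sigma_j=|X-X_j|$. Then $Q=|X-z|^2$ satisfies
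$$Q'=-2\langle X_j-z,z'\rangle\ge-2|X_j-z|=-2\sqrt{Q-\sigma_j^2}.$$
On the same interval, (B.1) gives
$$\sigma_j^2\ge e^{-2at_j}-4\xi\ge e^{-2a(t+\Delta)}-4\xi.$$
So $Q+4\xi$ is a supersolution of the equation solved by $t\mapsto E_a(t+\Delta)$. The case $j=0$ of (B.1) gives $Q(0)+4\xi\ge1\ge E_a(\Delta)$. Lemma B.1 now yields $Q(D)+4\xi\ge E_a(D+\Delta)$, and therefore
$$|X-y|\ge R_a(D+\Delta)-2\sqrt\xi-(n+1)s\ge R-\Delta-\frac{2\eta}3\ge R-\eta .\qquad\square$$

### B.3 The extremal manifolds

A *labelled tree with step $\Delta$* is a finite rooted tree with a vector $u_v\in B(0,1)\subset\mathbb R^d$ at each vertex, the root having label $0$. The *position* $Y_v$ is $\Delta$ times the sum of the labels from the root to $v$. We first find a tree whose positions are dense in the unit ball. We then realize it by a manifold.

**Lemma B.3.** *Let $\delta=1$. Fix $a',\Delta,\xi>0$ and $n\ge1$. As $d\to\infty$, there is a labelled tree with step $\Delta$ and depth $n$, with at most $e^{a'\Delta d+o(d)}$ children per vertex, such that every $X\in B(0,1)$ is within $R_{a'}(n\Delta)+\xi$ of some position.*

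*Proof of Lemma B.3.* Put $q=e^{-a'\Delta}$. The unit sphere can be covered by $q^{-d}e^{o(d)}$ caps of angular radius $\arcsin q$ [17]. Let $\mathcal C$ be the set of their centers. Every vector $v$ is then within $q|v|$ of a line $\mathbb Rc$ with $c\in\mathcal C$.

For every sequence $c_1,\dots,c_j$ in $\mathcal C$ with $j\le n$, fix a $\xi/(n\Delta)$-net in the unit ball of its span. The size of this net can be bounded independently of $d$. The vertices of depth $j$ are the sequences $(c_1,u_1,\dots,c_j,u_j)$ in which each $u_i$ belongs to the net of $(c_1,\dots,c_i)$. The label of this vertex is $u_j$. The number of children is as claimed.

Given $X$, define $V_j=\operatorname{span}(c_1,\dots,c_j)$ inductively, and let $X_j$ be the projection of $X$ onto $V_j$, with $X_0=0$. Choose $c_j$ so that $X-X_{j-1}$ is within $q|X-X_{j-1}|$ of $\mathbb Rc_j$. Then $\sigma_j=|X-X_j|\le q^j$.

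Let $z(0)=0$. During $[(j-1)\Delta,j\Delta]$, let $z$ move straight toward $X_j$ at unit speed, stopping if it arrives. It stays in $V_j$. Hence $Q=|X-z|^2$ satisfies, almost everywhere on this interval,
$$Q'=-2\sqrt{Q-\sigma_j^2}\le-2\sqrt{(Q-e^{-2a't})_+}.$$
As $Q(0)\le1$, Lemma B.1 gives $|X-z(n\Delta)|\le R_{a'}(n\Delta)$.

The vector $(z(j\Delta)-z((j-1)\Delta))/\Delta$ lies in the unit ball of $V_j$. Round it to a net point $u_j$. The resulting vertex of depth $n$ has position within $\xi$ of $z(n\Delta)$. □

**Proposition B.4.** *Fix $\Delta,\ell>0$ and put $T=\Delta+11\ell$. There is $\kappa_0=\kappa_0(\Delta,\ell)$ with the following property. Let $\kappa\ge\kappa_0$, $k\ge2$, $d\ge6(k+1)$ and $\xi>0$. Take a labelled tree with step $\Delta$, depth $n$, and at most $2^{1-k}e^{(k-1)\kappa\Delta}$ children per vertex. Then there is a connected $k$-dimensional $\mathcal M\ni0$ such that:*

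1. *all sectional curvatures exceed $-\kappa^2$;*
2. *$d_{\mathcal M}(0,y)<(n+4)T$ for all $y\in\mathcal M$;*
3. *$\operatorname{dist}(Y_v,\mathcal M)<\xi$ for all vertices $v$.*

*Proof of Proposition B.4.* Let $g_S=\sum_{i=1}^k\mathrm d\vartheta_i^2$ be the round metric on $S^{k-1}\subset\mathbb R^k$, where the $\vartheta_i$ are the coordinate functions. The sectional curvatures of $\mathrm dt^2+w(t)^2g_S$ are bounded below by
$$\min\{-w''/w,\ (1-w'^2)/w^2\}; \tag{B.2}$$
see [18, Chapter 4].

**Step 1: a building block.** Choose a smooth $\omega$ supported in $(3\ell,\Delta+4\ell)$, with $0\le\omega\le\theta<1$ and $\int\omega=\Delta$. Choose a smooth nonincreasing $\omega_0$ on $[0,T]$, equal to $1$ on $[0,\Delta+10\ell]$ and to $0$ near $T$. These choices depend only on $\Delta$ and $\ell$. Define $w$ on $[0,T]$ by
$$w'=\omega_0+\kappa\omega w,\qquad w(0)=0,$$
and extend it by $w(2T-t)=w(t)$. Then $w(t)=t$ for $t\le3\ell$, and $w$ is constant near $T$. So $\mathrm dt^2+w^2g_S$ is a smooth metric on $S^k$, flat within $3\ell$ of each pole. We call this sphere a *block*.

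By symmetry it suffices to bound the curvature for $t\le T$. Off the support of $\omega$ we have $w''\le0$ and $|w'|\le1$, so (B.2) is nonnegative. On the support we have $\omega_0=1$ and $w\ge3\ell$, whence
$$\frac{w''}{w}\le\theta^2\kappa^2+\kappa\Big(\|\omega'\|_\infty+\frac1{3\ell}\Big),\qquad\frac{w'^2-1}{w^2}\le\theta^2\kappa^2+\frac{2\kappa}{3\ell}.$$
Both bounds are below $\kappa^2$ if $\kappa_0$ is large.

On $\Delta+4\ell<t<\Delta+10\ell$ we have $w'=1$. This zone is therefore isometric to the Euclidean annulus in $\mathbb R^k$ with radii $W\pm3\ell$, where $W=w(\Delta+7\ell)$. From $(\log w)'\ge\kappa\omega$ we get $W\ge3\ell e^{\kappa\Delta}$.

Take a maximal $6\ell$-separated subset of a $(k-1)$-dimensional ball of radius $W$, and lift it to a hemisphere of radius $W$. This gives at least
$$(W/6\ell)^{k-1}\ge2^{1-k}e^{(k-1)\kappa\Delta}$$
points on the middle sphere of the annulus, at mutual distances at least $6\ell$. We call them *exits*.

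**Step 2: gluing.** Take one block for each vertex, and assign distinct exits to its children. For each edge, remove the open $\ell$-ball about the assigned exit of the parent and the open $\ell$-ball about the pole $t=0$ of the child.

Join the two boundary spheres by a neck $[0,\ell]\times S^{k-1}$ with metric $\mathrm ds^2+\rho(s)^2g_S$. Here $\rho$ is a fixed smooth positive function, equal to $\ell-s$ near $0$ and to $s$ near $\ell$. Both holes lie in flat regions, so the metrics join smoothly. By (B.2), the curvature of a neck has a lower bound depending only on $\ell$. After increasing $\kappa_0$, we obtain a closed connected manifold $(\Sigma,g)$ with sectional curvature greater than $-\kappa^2$.

Let $o$ be the pole $t=0$ of the root. The *entrance* of a block is its sphere $t=\ell$, or $o$ in the case of the root. From any point of an entrance, one reaches the entrance of any child by moving along the entrance, then along a meridian, and then through the neck. The length is at most $\pi\ell+(\Delta+6\ell)+\ell<T$.

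Every point of a block or of its outgoing necks is within $\pi\ell+\pi T+\ell<4T$ of any point of its entrance. Indeed, a meridian has length $2T$, and each chord through a hole can be replaced by a boundary arc at most $\pi/2$ times as long. Hence every point of $\Sigma$ is at distance less than $(n+4)T$ from $o$.

**Step 3: a map onto the tree.** Put $\beta(t)=\int_0^t\omega$ for $0\le t\le2T$. On the block of $v$ define
$$F=Y_v-(\Delta-\beta(t))\,u_v .$$
This equals $Y_v$ near the exits and, unless $v$ is the root, the position of the parent near the entrance. Extending by constants over the necks gives a smooth map $F:\Sigma\to\mathbb R^d$. Its image contains every $Y_v$, and $F(o)=0$.

Let $g_0$ be the Euclidean metric. Cover $\Sigma$ by open pieces of two kinds.

- A *large piece* is the block of a vertex $v$ minus the closed $\ell$-balls about its poles and its assigned exits. On it,
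$$g-F^*g_0=(1-\omega^2|u_v|^2)\,\mathrm dt^2+w^2\sum_i\mathrm d\vartheta_i^2 .$$
- A *small piece* is a neck together with its two flat collars out to radius $2\ell$, or the open $2\ell$-ball about a pole that was not removed. On it $F$ is constant, and $g$ has the form $\mathrm ds^2+\rho^2\sum_i\mathrm d\vartheta_i^2$ or $\sum_i\mathrm dy_i^2$.

Pieces of the same kind are disjoint, and a small piece meets at most two large pieces. All coefficients displayed above are smooth and positive. Choose smooth functions $\chi_U$, compactly supported in the pieces $U$, with $\sum_U\chi_U^2=1$. Multiplying the expressions by $\chi_U^2$ and summing gives
$$g-F^*g_0=\sum_i\alpha_i^2\,\mathrm d\psi_i^2. \tag{B.3}$$
At most $k+1$ terms belong to each piece. Each $\alpha_i$ is smooth and compactly supported in its piece, and $\psi_i$ is smooth on that piece.

**Step 4: embedding.** Assign to every piece a subspace of $\mathbb R^d$ of dimension $2(k+1)$. For the large piece of $v$, choose it orthogonal to $u_v$. For a small piece, choose it orthogonal to the subspaces of the large pieces that it meets. This is possible because $d\ge6(k+1)$.

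Within the subspace of a piece, give its terms in (B.3) mutually orthogonal planes, with orthonormal bases $e_i,e_i'$. Define
$$\Psi_N=F+\frac1N\sum_i\alpha_i\big(\cos(N\psi_i)\,e_i+\sin(N\psi_i)\,e_i'\big).$$
At every point, the differentials of the summands, including $F$, take values in mutually orthogonal subspaces. Consequently
$$\Psi_N^*g_0=F^*g_0+\sum_i\big(\alpha_i^2\,\mathrm d\psi_i^2+N^{-2}\mathrm d\alpha_i^2\big)=g+N^{-2}\sum_i\mathrm d\alpha_i^2 .$$
As $N\to\infty$, this metric converges to $g$ in $C^\infty$, and $\Psi_N$ converges uniformly to $F$. So for large $N$, the map $\Psi_N$ is an immersion within $\xi/4$ of $F$ whose induced metric satisfies the strict curvature and distance bounds of Step 2.

These bounds are open conditions in the $C^3$ topology of maps. By Whitney's theorem, embeddings of a closed $k$-manifold are $C^\infty$-dense among smooth maps into $\mathbb R^d$ when $d>2k$ [19, Chapter 2]. We may therefore replace $\Psi_N$ by an embedding within $\xi/3$ of $F$ that satisfies the same bounds. Translating the image of $o$ to $0$ completes the proof. □

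*Proof of Theorem 4.2(2).* Rescale so that $\delta=1$. We first fix $a$ and prove the bound $R_a(D)+\eta/2$, allowing $c$ to depend on $a$.

If $a=0$, a round $k$-sphere through $0$ with geodesic diameter less than $D$ suffices, because $R_0=1$.

Let $a>0$. For $n\ge2$ put
$$T=\frac D{n+4},\qquad\ell=\frac T{11n},\qquad\Delta=T-11\ell .$$
Then $n\Delta=D(n-1)/(n+4)\to D$. By Lemma B.1 we can fix $n$ and $a'\in(0,a)$ such that $R_{a'}(n\Delta)\le R_a(D)+\eta/4$. Take the tree of Lemma B.3 with $\xi=\eta/8$.

If $2\le k\le cd$ and $c$ is small, then $d$ is large, and
$$e^{a'\Delta d+o(d)}\le2^{1-k}e^{a\Delta d},\qquad\kappa=\frac{ad}{k-1}\ge\kappa_0,\qquad d\ge6(k+1).$$
Proposition B.4 with $\xi=\eta/8$ now gives $\mathcal M\ni0$ at distance less than $R_a(D)+\eta/2$ from every point of $B(0,1)$. Moreover, $\max_yd_{\mathcal M}(0,y)<D$. Hence all points of $\mathcal M$ near $0$ are $(\kappa,D)$-regular.

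It remains to remove the dependence of $c$ on $a$. The function $a\mapsto R_a(D)$ is continuous, nonincreasing and bounded. So there are $0=a_0<\dots<a_m$ such that, for every $a\ge0$, the largest $a_i\le a$ satisfies $R_{a_i}(D)\le R_a(D)+\eta/2$. The manifold built for $a_i$ also satisfies the curvature bound for $a$. Take the smallest of the finitely many constants $c$. □

### B.4 Consequences for transfer

*Proof of Theorem 5.1.* Suppose $x\in A_f$ and $z\in B(x,\delta)$. By the triangle inequality,
$$1\ge f_b(z)=1-\frac{2\operatorname{dist}(z,A_f)}{\operatorname{dist}(z,A_f)+\operatorname{dist}(z,B_f)}\ge1-\frac\delta\lambda=\gamma .$$
The case $x\in B_f$ is symmetric. So $f_b$ has constant sign on the ball, and $\gamma\le|f_b|\le1$ there. Since $\phi(x)=1$, the sign of $\tilde f(x)$ is that of $f_b$. The margin $m$ of $\tilde f$ therefore satisfies
$$\big|m(z)-|f_b(z)|\,\phi(z)\big|\le\epsilon\quad\text{on }B(x,\delta). \tag{B.4}$$

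For part 1, let $z\in\Omega_x$. As $G\subset\mathcal M$ and $r'\le r$, we have $\phi(z;r',G)\le-\Gamma$. Thus $m(z)\le-\gamma\Gamma+\epsilon<0$. Both adversarial sets contain $\Omega_x$ and lie in $B(x,\delta)$. Theorem 4.2(1) then gives the volume ratio.

For part 2, the source margin at $z$ is at most $-\gamma\Gamma+\epsilon<-\epsilon(1+1/\gamma)$. By (B.4), the common multiplier satisfies $\phi(z)<-\epsilon/\gamma$. Applying (B.4) to the target shows that its margin is at most $\gamma\phi(z)+\epsilon<0$. □

*Proof of Corollary 4.3.* Lemma B.1 gives existence and uniqueness of $a_*$. The lower bound in (2) gives $a_*D\ge\log(\delta/r)$. For $\zeta>0$ and $a=(1+\zeta)\log(\delta/r)/D$, the upper bound gives
$$R_a(D)^2\le r^2(r/\delta)^{2\zeta}+a^2\delta^4.$$
This is below $r^2$ when $D/\delta$ is large, which proves the limit.

If $a<a_*$, choose $\eta$ with $r<R_a(D)-\eta\delta$ and apply Theorem 5.1(1) with $\epsilon=0$.

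If $a>a_*$, choose $\eta$ with $R_a(D)+\eta\delta<r$. Let $\mathcal M$ be the union of two distant copies of the manifold in Theorem 4.2(2). Let $A$ and $B$ be small neighborhoods of the two copies of $x$. Their points are regular. On the $\delta$-ball about any of them, $\phi(\cdot;r,\mathcal M)$ is positive and $f_b^*$ has constant sign. □

### B.5 General norms and extrinsic curvature

*Proof of Theorem 5.3.* For part 1, we may assume $\eta<e^{-aD}$. Apply Lemma B.2 with $t=D$ and $s=\eta\delta/(2b_1)$. If $z\in x+\delta\mathcal B$ and $y\in\mathcal M$ satisfy $\|z-y\|<(e^{-aD}-\eta)\delta$, then $\|y-x\|<2\delta$. So $z$ is within $\|\cdot\|$-distance $(e^{-aD}-\eta/2)\delta$ of the net. The fraction of such $z$ is at most
$$(1+2D/s)^ke^{adD}(e^{-aD}-\eta/2)^d\le(1+2D/s)^ke^{-\eta d/2}.$$

For part 2, let $Z\subset\delta\mathcal B$ be an $r/2$-net for $\|\cdot\|$ with $|Z|\le(1+4\delta/r)^d$. Put $q=2^k$ and $n=\lceil1+3\log|Z|/k\rceil$. Since $q-1\ge2^{k/2}$, we have $(q-1)^n\ge|Z|$.

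Take the complete $(q-1)$-ary tree of depth $n$. For each $z\in Z$, attach a path of $n$ further edges at a separate leaf. All degrees are at most $q$, so the edges can be colored with $q$ colors, adjacent edges receiving different colors.

Lift a maximal $1/2$-separated subset of the unit ball of $\mathbb R^k$ to the upper hemisphere. This provides unit vectors $e_1,\dots,e_q\in\mathbb R^{k+1}$ with mutual angles at least $1/2$. Their caps of angular radius $1/5$ are disjoint and avoid the south pole.

Fix a smooth regular plane curve in the sector with radii in $[1,2]$ and angles in $[1/10,1/5]$ from an axis. Let it start at angle $1/5$, following the unit circle toward the axis. Let it end at angle $1/5$, following the circle of radius $2$ away from the axis. Rotating it about $e_i$ gives a neck that smoothly joins the spheres of radii $1$ and $2$, after their $i$-th caps are removed. Fix also a smooth function $\chi$ of the arclength of the curve, equal to $0$ near one end and $1$ near the other.

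Give each vertex a copy of the sphere of radius $1$ or $2$, according as its depth is even or odd. For an edge of color $i$, remove the $i$-th caps from its two spheres and glue in a copy of the $i$-th neck. We obtain a closed connected manifold $\Sigma$ with an immersion $\iota$ into $\mathbb R^{k+1}\subset\mathbb R^d$.

There is an absolute constant $C_1\ge1$ such that, in the induced metric, the following hold.

- The principal curvatures of $\iota$ and the operator norms of $\nabla\chi$ and $\nabla^2\chi$ are at most $C_1$. This is because the curve is fixed and stays away from the axis.
- The diameter of $\Sigma$ is at most $C_1n$. Here we again go around the removed caps at the cost of a factor $\pi/2$.

Scale $\iota$ by $h=D/(4C_1n)$, and translate it so that the south pole of every even sphere maps to $0$. Define $F:\Sigma\to\mathbb R^d$ to be $0$ over the complete tree and $jz/n$ on the $j$-th sphere of the path for $z$. Interpolate across the necks with $\chi$.

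Since $|z|\le b_2\delta$, the assumption $D\ge8C_1^2b_2\delta$ gives
$$|\mathrm dF|\le\frac{C_1b_2\delta}{nh}\le\frac12,\qquad|\nabla^2F|\le\frac1{2h}.$$
So $\Psi=\iota+F$ is an immersion whose differential has singular values in $[1/2,3/2]$. Its induced diameter is at most $\frac32C_1nh<D$. Its second fundamental form is the normal part of $\nabla^2\Psi$, so its extrinsic curvature is at most
$$\frac{4(C_1+1/2)}h=O\Big(\frac nD\Big)=O\Big(\frac d{kD}\log\Big(1+\frac{4\delta}r\Big)\Big).$$
The south pole of the root maps to $0$. The last sphere of the path for $z$ has even depth $2n$, so its south pole maps to $z$. As $d>2k$, an arbitrarily $C^2$-small perturbation makes $\Psi$ an embedding. After a small translation its image contains $0$ and passes at $\|\cdot\|$-distance less than $r/2$ from every point of $Z$. □

## C Analyses of Multi-Class Tasks

The geometric results do not involve labels. Only the sign argument needs to be adapted.

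**Proposition C.1.** *Keep $\Omega_x$, $r$ and $\Gamma$ from Theorem 5.1. Let $f_b:B(x,\delta)\to\mathbb R^m$ satisfy $f_b^{(i)}-f_b^{(j)}\ge2\gamma'>0$ on the ball, for some $i$ and all $j\ne i$. Suppose that each coordinate of $\tilde f$ is within $\epsilon<\gamma'\Gamma$ of that of $f_b\cdot\phi(\cdot;r',G)$, where $0<r'\le r$ and $x\in G\subset\mathcal M$. Then $\tilde f$ predicts class $i$ at $x$ and a different class at every point of $\Omega_x$.*

*Proof of Proposition C.1.* For $j\ne i$, the difference $\tilde f^{(i)}-\tilde f^{(j)}$ is at least $2\gamma'-2\epsilon>0$ at $x$. It is at most $-2\gamma'\Gamma+2\epsilon<0$ on $\Omega_x$. □

The multi-class semantic classifier of [1, Proposition C.1] is
$$f_b^{(i)}(z)=1-\frac{2\operatorname{dist}(z,A_f^i)}{\sum_j\operatorname{dist}(z,A_f^j)}.$$
For $x\in A_f^i$ it satisfies the hypothesis with $\gamma'=2(\lambda-\delta)/\big(m(\operatorname{diam}\mathcal M+\delta)\big)$, where the diameter is Euclidean. Thus all of $\Omega_x$ transfers, whereas [1, Proposition C.5] provides one transferable example.
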